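# Learning from Samples in Games of Any Size: Limits, Lock-In, and Rates

Claude

*Autonomous unpublished manuscript*

Consider fictitious play in which each agent best replies to a random sample of earlier actions. Kaniovski and Young (1995) analyzed this process for 2 × 2 games and conjectured that their rates of convergence hold much more widely. It is shown that, for almost every finite game and every sufficiently large fixed sample size, there are two kinds of possible limits: pure equilibria, and points near those mixed equilibria in which exactly two players randomize and an explicit matrix has negative real eigenvalues. When the process converges, the rate is $1/t$ in the first case and $1/\sqrt t$ in the second. The same holds for small, bounded, smoothly distributed payoff shocks, while sufficiently rare mistakes make the rate $1/\sqrt t$ in both cases. Genericity is needed: in certain six-player games with a unique regular equilibrium, sampling gives exponents close to any prescribed number between 0 and 1/2. Finally, in and near almost every potential game, sampling locks in on a strict equilibrium with probability one, provided the samples are large and either stay constant or grow regularly, covering at most half of the history.

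## 1. A MODEL OF COMPETING STANDARDS

Consider the makers of electric cars, the operators of charging stations, and the builders of garages, each of whom must commit to one of several plug designs. No firm has a census of the installed base. It looks at a few dozen earlier decisions by the other groups and picks the design that suits them best. Its own decision then joins the record that later firms will consult. An observer would like to know which patterns of adoption can persist, whether a single standard must emerge, and how long this takes.

Kaniovski and Young (1995) answered these questions for two groups with two alternatives each. The frequencies of play converge almost surely to a point near a stable Nash equilibrium. Under sampling or bounded payoff shocks, pure equilibria are learned at nearly the rate $1/t$ and mixed ones at the rate $1/\sqrt t$. Persistent mistakes remove the difference. Their paper ends with the conjecture that these findings on rates extend to a wide class of games. Its convergence proof uses Bendixson's criterion and is confined to the plane.

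Later work on larger games has concentrated on shocks that are added to expected payoffs and do not depend on the state. For such shocks, Hofbauer and Sandholm (2002) proved convergence in zero-sum and potential games, and Benaïm and Faure (2012) completed the supermodular case. Ellison and Fudenberg (2000) and Hofbauer and Hopkins (2005) studied the local stability of mixed equilibria in perturbed two-player games. We borrow from them the form of the linearization. Convergence to pure equilibria in almost every potential game was proved for the continuous best-reply dynamic, from almost every starting point, by Swenson *et al.* (2018). It was proved for logit choice with two strategies per player by Swenson and Poor (2019).

Sampling falls outside this theory, because the size and direction of an agent's errors depend on the history that she samples.¹ Her choice probabilities are not a function of expected payoffs alone, and the known Lyapunov functions do not apply.

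This paper has three aims. The first is to determine, for almost every finite game and large fixed samples, which equilibria can be limits. The second is to prove the conjectured rates for almost every game, and to show that they can fail in exceptional games. Neither result asserts that the process converges; best-reply learning can cycle (Shapley, 1964). The third aim is therefore a global theorem. In and near almost every potential game, with large constant or regularly growing samples, all agents eventually follow the same strict equilibrium. In place of a Lyapunov function, its proof compares two independent continuations of one history.

Section 2 defines the process and Section 3 identifies its possible limits. Section 4 treats payoff shocks and mistakes, Section 5 potential games, and Section 6 rates of convergence. The probabilistic arguments are in the Appendix.

¹ Deterministic sampling dynamics are studied by Oyama *et al.* (2015). Osawa (2026) derives a Gaussian limit for sampling logit equilibria and shows that sampling variance distorts incentives; a related effect drives Theorem 5. Lambert *et al.* (2005) prove convergence to the set of equilibria, pure or mixed, for a related scheme in identical-interest games with samples growing faster than $\sqrt t$. Li and Tewari (2018) bound the regret of Bernoulli sampling.

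## 2. FICTITIOUS PLAY WITH SAMPLING

Fix a finite game $G$ with players $i=1,\dots,n$ and payoff functions $u_i$, extended multilinearly to the set $\mathcal X$ of mixed profiles. Each player stands for a population. At date $t$ every population has taken $t$ actions, and $X^t\in\mathcal X$ lists their frequencies. The initial date and state are given.

In period $t+1$ one agent from each population comes forward. She draws $s$ past actions, without replacement, from each other population and chooses a best reply to the sample frequencies. Ties are broken by a fixed ordering of her strategies, and all samples are independent. If $e^{t+1}\in\mathcal X$ is the resulting pure profile, then

$$X^{t+1}=X^t+\frac{e^{t+1}-X^t}{t+1}.\tag{1}$$

Let $F^t(x)$ be the mean of $e^{t+1}$ given $X^t=x$, and put $\sigma=s^{-1/2}$. For fixed $s$, the hypergeometric formula makes $F^t$ a polynomial. Its coefficients differ by $O(1/t)$ from those of the polynomial $F$ obtained by sampling with replacement. A *rest point* is a solution of $F(x)=x$. The initial state is *rich* if every strategy has been used at least $s$ times. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

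Let $x^*$ be an equilibrium with supports $S_i$, and let $d_i=|S_i|-1$. Choose a reference strategy $r_i\in S_i$. We describe a profile $x$ by coordinates $(y,z)$, where

$$y_{ia}=x_{ia}-x^*_{ia}\quad(a\in S_i,\ a\ne r_i),\qquad z_{ia}=x_{ia}\quad(a\notin S_i).$$

The corresponding coordinates of $F(x)$ are written $F_y(x)$ and $F_z(x)$. For $a\in S_i\setminus\{r_i\}$ let $h_{ia}(x)=u_i(a,x_{-i})-u_i(r_i,x_{-i})$. Put $H=D_yh(x^*)$. This matrix has blocks $H_{ij}$, with $H_{ii}=0$.

The equilibrium is *regular* if all strategies outside the supports are strictly inferior and $H$ is invertible. Thus a regular pure equilibrium is strict, and a regular mixed one has at least two mixing players. In Lebesgue-almost every game all equilibria are regular, and hence finite in number (Harsanyi, 1973).

## 3. ASYMPTOTIC BEHAVIOR IN ALMOST EVERY GAME

Near a regular mixed equilibrium, sampling errors are approximately normal. Let $V_j$ be the covariance matrix of the $y_j$-coordinates of one draw from $x_j^*$. After division by $\sigma$, the error in agent $i$'s estimate of $h_i$ is close to a normal vector $Z_i$ with mean zero and covariance

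$$\Sigma_i=\sum_{j\ne i}H_{ij}V_jH_{ij}^{T}.\tag{2}$$

This matrix is positive definite because $H$ is invertible. For $p\in R^{d_i}$ define

$$W_i(p)=E\max\{0,\max_a(p_a+Z_{ia})\}-\sum_ap_ax^*_{ia},\qquad \Gamma_i=\nabla W_i.$$

Then $\Gamma_{ia}(p)+x^*_{ia}$ is the probability that $a$ is chosen when the payoff advantages are $p+Z_i$. The function $W_i$ is convex and tends to infinity with $|p|$. Its Hessian is the quadratic form

$$\sum_{\{a,b\}\subset S_i}w_{ab}(v_a-v_b)^2,\qquad v_{r_i}=0,\tag{3}$$

where $w_{ab}>0$ is the density of a tie for first place between $a$ and $b$. Hence $\Gamma_i$ has a unique zero $p_i^*$, and $L_i=D\Gamma_i(p_i^*)$ is positive definite. Write $\Gamma=(\Gamma_i)$ and $M=\operatorname{diag}(L_i)H$.

We call a regular equilibrium *stable* in the following two cases.

*Case 1.* It is pure.

*Case 2.* Exactly two players, say 1 and 2, mix, and all eigenvalues of $L_1H_{12}L_2H_{21}$ are real and negative.

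For a 2 × 2 support, case 2 says that $H_{12}H_{21}<0$, as in matching pennies. In a two-player zero-sum game the matrix is $-L_1H_{12}L_2H_{12}^T$, so every regular equilibrium is stable, however large its support. If the eigenvalues are distinct, the same is true in all nearby games.

**THEOREM 1.** *For almost every finite game there is an $s_0$ such that the following holds for every fixed sample size $s\ge s_0$.*

(i) *There is exactly one rest point $x^\sigma$ near each Nash equilibrium $x^*$, and $x^\sigma-x^*=O(\sigma)$. Almost surely, if $X^t$ converges, its limit is one of these points.*

(ii) *If $x^*$ is not stable, then $P\{X^t\to x^\sigma\}=0$ from every initial state.*

(iii) *If $x^*$ is stable, then $P\{X^t\to x^\sigma\}>0$ from every rich initial state.*

The intuition is as follows. The expected motion near $x^\sigma$ has Jacobian roughly $M/\sigma-I$. Nobody responds to her own population, so $M$ has trace zero.² The point can therefore attract only if the whole spectrum of $M$ lies on the imaginary axis. With two mixing players the spectrum is symmetric under a change of sign, and this can happen robustly. With three or more it is an accident.

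² This observation underlies the instability results of Jordan (1993) and Hart and Mas-Colell (2003).

Three lemmas make this precise. The first allows the sample to be a sizable fraction $\theta=s/t$ of the history, which we need in Section 5. Let $\Gamma^\theta$ be defined like $\Gamma$, with $(1-\theta)\Sigma_i$ in place of $\Sigma_i$.

**LEMMA 1.** *Let $\theta\le1/2$.*

(i) *An agent's expected loss, relative to a best reply to the true state, is at most $C\sigma$. Suppose strategy $a$ is inferior at $x$ by a fixed $\delta>0$. Then $F^t_{ia}(x)\le C\sigma^3$, and altering one past action changes $F^t_{ia}$ by at most $C\sigma^3/t$.*

(ii) *Let $x^*$ be a regular mixed equilibrium and fix $R$. For states $x,x'$ in the box $|y|_\infty\le R\sigma$, $|z|_\infty\le\eta\sigma$,*

$$F^t_y(x)=\Gamma^\theta(Hy/\sigma)+o(1),\tag{4}$$

$$F^t_y(x)-F^t_y(x')=\Gamma^\theta(Hy/\sigma)-\Gamma^\theta(Hy'/\sigma)+o(1)\frac{|y-y'|}{\sigma}+O(1)\frac{|z-z'|}{\sigma},\tag{5}$$

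*uniformly as $\sigma,\eta\to0$. The same holds, with the same $H$ and $\Gamma^\theta$, for games within $\eta$ of $G$, if $y$ is measured from their equilibrium near $x^*$.*

*Proof.* The loss is at most a constant times the sampling error, whose mean is $O(\sigma)$. Strategy $a$ is chosen only if this error exceeds a constant. By Hoeffding's (1963) inequality, which holds without replacement, this has probability at most $Ce^{-cs}$. A given past action is sampled with probability $s/t$, and the same bound holds conditionally on this event. This proves (i).

For (ii) it suffices to consider sequences along which $\sigma,\eta\to0$, $\theta$ converges, and $y/\sigma\to v$. Let $\hat x$ be the sample frequencies and $\xi=(\hat x-x)/\sigma$. By the central limit theorem for finite populations (Hájek, 1960), the $y_j$-coordinates of $\xi$ are asymptotically independent across $j$ and normal with covariance $(1-\theta)V_j$. Also $E\hat z=z$, so $\hat z/\sigma\to0$ in probability. Therefore $h_i(\hat x)/\sigma$ is asymptotically normal with mean $(Hv)_i$ and covariance $(1-\theta)\Sigma_i$. Together with (i) this gives (4).

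Now change one past action of population $j$ from $r=r_j$ to $b\in S_j$. Form an urn of $t+1$ actions containing both the old action and the new one. Let $\nu$ be its counts, $N$ the counts in a sample of size $s$ from it, and $f$ the resulting choice of agent $i$. Given $N$, a specified action of type $b$ is missed with probability $1-N_b/\nu_b$. Conditioning on missing the new action gives the old state, and vice versa. The change in $F_i^t$ is thus exactly

$$\frac{1}{1-s/(t+1)}\,E\left[f\left(\frac{N_b}{\nu_b}-\frac{N_r}{\nu_r}\right)\right].$$

Multiplied by $t\sigma$, the expression in parentheses has bounded second moment and equals $(V_j^{-1}\xi_j)_b+o(1)$ in probability. Hence $t\sigma$ times the change converges to $E[f\,(V_j^{-1}\xi_j)_b]/(1-\theta)$, computed under the limiting normal law. This is the derivative of $Ef$ with respect to the mean of $\xi_{jb}$, that is, the derivative of $\Gamma_i^\theta((Hv)_i)$ with respect to $v_{jb}$.

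Next change one past action from $r_j$ to a strategy outside $S_j$. It is sampled with probability $s/t$. Apart from an event of probability $Ce^{-cs}$, it then matters only if two strategies in $S_i$ have sample payoffs within $C/s$ of each other. Since $H$ is invertible, their payoff difference has a nonzero derivative at $x^*$ in some coordinate $y_{lb}$.

Condition on the samples from the other populations and on all counts in population $l$'s sample except those of $b$ and $r_l$. Outside an event of probability $Ce^{-cs}$, the payoff difference is affine in the count of $b$, with slope at least $c/s$ in absolute value. That count is hypergeometric with variance at least $cs$. Its law is log-concave, so its atoms are $O(\sigma)$. The change in $F^t_y$ is therefore $O(\sigma s/t)=O(1/(t\sigma))$.

Join $x$ to $x'$ by single changes, moving each coordinate monotonically. Summing the two estimates gives (5). ∎

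Letting $t\to\infty$ with $s$ fixed, we obtain two properties of $F$.

**(P1)** Expected losses are $O(\sigma)$. Where $a$ is inferior by $\delta$, both $F_{ia}$ and its gradient are $O(\sigma^3)$.

**(P2)** On $|y|\le R\sigma$, $|z|_\infty\le\sigma^2$, we have $F_y=\Gamma(Hy/\sigma)+o(1)$, $\ \sigma D_yF_y=D\Gamma(Hy/\sigma)H+o(1)$, and $\sigma D_zF_y=O(1)$.

At a rest point $\bar x$ put $J=DF(\bar x)-I$. A left eigenvector $\ell$ of $J$ is *excited* if $\ell\cdot e$ has positive variance when the pure profile $e$ is drawn from $\bar x$.

**LEMMA 2.** *Let all equilibria be regular, let (P1) and (P2) hold, and let $\sigma$ be small. There is exactly one rest point $x^\sigma$ near each equilibrium $x^*$, and there are no others. Moreover $x^\sigma-x^*=O(\sigma)$ and $J$ is nonsingular.*

(i) *In case 1, and in case 2 with distinct eigenvalues, every eigenvalue of $J$ has real part $-1+O(\sigma)$.*

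(ii) *If $M$ has an eigenvalue with positive real part, then $J$ has one with an excited left eigenvector.*

*Proof.* By (P1), every rest point is close to some equilibrium $x^*$ and has $z=O(\sigma^3)$. Each strategy in the support has probability bounded away from zero, so the bound on losses gives $h(x)=O(\sigma)$. Since $h(x)=Hy+O(|z|+|y|^2)$, it follows that $y=O(\sigma)$.

Put $v=y/\sigma$ and $\zeta=z/\sigma^2$. By (P2) a rest point satisfies $\Gamma(Hv)=o(1)$, so $v$ is close to $v^*=H^{-1}p^*$. Consider the map

$$(v,\zeta)\mapsto\big(v-M^{-1}(F_y-y),\ F_z/\sigma^2\big)$$

on the product of a small ball around $v^*$ and the unit cube. By (P1) and (P2) its derivative is small, and it moves $(v^*,0)$ by $o(1)$. It is thus a contraction of this set into itself, which proves existence and uniqueness. For pure $x^*$ the coordinate $v$ is absent.

In the coordinates $(y,\zeta)$,

$$DF(x^\sigma)=\begin{pmatrix}D_yF_y&0\\0&0\end{pmatrix}+O(\sigma),\qquad \sigma D_yF_y\to M.\tag{6}$$

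Hence $J$ is nonsingular, and (i) holds in case 1.

In case 2 the diagonal blocks of $D_yF_y$ vanish exactly. Its eigenvalues are therefore the square roots, with both signs, of the eigenvalues of the product of its two other blocks. After multiplication by $\sigma^2$, this real product converges to a matrix with distinct negative eigenvalues. Its own eigenvalues are thus real and negative. So $D_yF_y$ has purely imaginary spectrum, and it has a basis of eigenvectors with bounded condition number. A perturbation of size $O(\sigma)$ then moves the eigenvalues by $O(\sigma)$, which proves (i).

Under (ii), (6) gives an eigenvalue of $DF$ with real part of order $1/\sigma$. Since $D_zF_z=O(\sigma^3)$, its left eigenvector has a nonzero coordinate $y_{ia}$. Both $a$ and $r_i$ have positive probability under $x^\sigma$, so the eigenvector is excited. ∎

**LEMMA 3.** *In almost every game the following holds at every mixed equilibrium. If two players mix, $L_1H_{12}L_2H_{21}$ has distinct eigenvalues. If three or more mix, $\operatorname{tr}M^3\ne0$.*

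*Proof.* Fix the supports and the profile $x^*$, and regard $H$ as variable. Let $\tilde H_i=(H_{ij}V_j^{1/2})_{j\ne i}$. This matrix has $d_i$ rows and $D_i=\sum_{j\ne i}d_j$ columns, and $\Sigma_i=\tilde H_i\tilde H_i^T$.

Replacing each $\tilde H_i$ by $\tilde H_iO_i$, with $O_i\in SO(D_i)$, preserves Lebesgue measure and every $L_i$. We show that, for invertible $H$, the conclusion holds for Haar-almost all $(O_i)$. These groups are connected, and the discriminant and the trace are analytic on them. It is therefore enough to show that they do not vanish identically.

With two mixing players, $d_1=d_2=k$, and the matrix is similar to $O_1T$ for an invertible $T$ that does not depend on $O_1$. Take a singular value decomposition $T=U\Lambda U'$. Choose $O_1$ so that $U'O_1U$ is a cyclic permutation matrix, changing the sign of one entry if this is needed to make $\det O_1=1$. The characteristic polynomial is then $\lambda^k\pm\det\Lambda$, whose roots are distinct.

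With three or more mixing players,

$$\operatorname{tr}M^3=\sum_{i,j,l\ \text{distinct}}\operatorname{tr}(L_iH_{ij}L_jH_{jl}L_lH_{li}).$$

This is affine in each $O_i$. If it vanished on the groups, it would vanish on the product of their affine hulls, with the $L_i$ held fixed. The affine hull of $SO(D)$ consists of all matrices if $D\ge3$, and of all multiples of rotations if $D=2$.

Number the mixing players so that $d_1$ is largest. For $i\ne1$, either $D_i\ge3$, or $D_i=2$ and $d_i=1$. In both cases $\tilde H_iO_i$ ranges over all matrices of its size as $O_i$ ranges over the hull. Choose $O_1$ so that $H_{12}\ne0$, and set every block outside the first block row to zero except $H_{23}$ and $H_{31}$. The trace becomes $3\operatorname{tr}(L_1H_{12}L_2H_{23}L_3H_{31})$, which is nonzero for suitable $H_{23}$ and $H_{31}$.

By Fubini's theorem the exceptional pairs $(x^*,H)$ form a null set. The pairs $(G,x^*)$ with the given supports and $h(x^*)=0$ form a manifold with the same dimension as the space of games. The map from this manifold to $(x^*,H)$ is a submersion, since for fixed $x^*$ it is linear and onto. The exceptional pairs are thus null in the manifold, and so is their projection to the space of games. There are finitely many supports. ∎

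It follows that, in almost every game, each equilibrium falls under part (i) or part (ii) of Lemma 2 according as it is stable or not. Indeed, with two mixing players, an eigenvalue of $L_1H_{12}L_2H_{21}$ off the negative axis has a square root with positive real part, and this is an eigenvalue of $M$. With more, if no eigenvalue of $M$ had positive real part, then $\operatorname{tr}M=0$ would make all of them imaginary. The real number $\operatorname{tr}M^3$ would then be zero.

The proof of Theorem 1 is completed in the Appendix.

## 4. PERTURBED PAYOFFS AND MISTAKES

Suppose instead that agents know $X^t$, but every entry of their payoff tables receives a fresh shock $\sigma\epsilon$ in each period. The shocks $\epsilon$ are independent. They have a common, infinitely differentiable density that is positive on a bounded open interval and zero elsewhere. Let $F=F^t$ be the resulting mean response.

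At an equilibrium $x^*$, the shock to strategy $a$ of player $i$ is $\sigma\chi_a$, where $\chi_a=\sum_bx^*_{-i}(b)\,\epsilon(a,b)$ and $b$ runs over the opponents' pure profiles. Define $\Gamma_i$, $L_i$ and stability as before, using $Z_{ia}=\chi_a-\chi_{r_i}$.

At a zero of $\Gamma_i$ all strategies in $S_i$ are chosen with positive probability. The ranges of their perturbed payoffs then overlap, so all weights in (3) are positive. Hence the zero is again unique and $L_i$ is positive definite.

Every state gives positive weight to some profile $b$. Integrating first over the shocks $\epsilon(\cdot,b)$ shows that $F$ is smooth. Property (P1) holds because losses never exceed $C\sigma$. Near $x^*$, player $i$'s part of $F_y$ has the form $\tilde\Gamma_i(h_i(x)/\sigma,x)$, where $\tilde\Gamma_i$ is smooth, does not depend on $\sigma$, and equals $\Gamma_i$ at $x=x^*$. This gives (P2). Finally, $L_i$ now depends only on $x^*$, so the proof of Lemma 3 applies unchanged.

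**THEOREM 2.** *Fix the density of the shocks. For almost every finite game and all sufficiently small $\sigma$, statements (i) and (ii) of Theorem 1 hold, and (iii) holds for some initial states.*

*Mistakes* can be added to either model. With probability $\varepsilon$ an agent ignores her information and chooses uniformly at random. This replaces $F$ by $(1-\varepsilon)F+\varepsilon\bar u$, where $\bar u$ is the uniform profile. We return to mistakes in Section 6.

## 5. LOCK-IN IN POTENTIAL GAMES

We now return to sampling without mistakes and ask when convergence is certain. A game is a *potential game* if there is a function $\Phi$ such that each player's gain from a unilateral change is a fixed positive multiple of the change in $\Phi$ (Monderer and Shapley, 1996). In almost every potential game all equilibria are regular (Swenson *et al.*, 2020, Theorem 1).

We allow the sample size to depend on the date. A schedule is *admissible* if $s_t=\lfloor\psi(t)\rfloor$, where $\psi(t)$ is nondecreasing and $\psi(t)/t$ is nonincreasing. Examples are constant samples, logarithmic samples, powers $t^\gamma$ with $\gamma<1$, and fixed fractions of the history.

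**THEOREM 3.** *Let $G$ be a potential game whose equilibria are all regular. There exist $s_0$ and a neighborhood of $G$ in the space of all games with the following property. Take any game in this neighborhood, any initial state, and any admissible schedule with $s_0\le s_t\le t/2$ for all large $t$. Then, with probability one, a single strict Nash equilibrium is played in every period from some date on.*

The proof is in the Appendix. The potential brings the process near an equilibrium, but it cannot do more, because there the losses from sampling are as large as the gains from best replies. At a mixed equilibrium we first show that a process that stays nearby must stay within a distance of order $\sigma$. We then run two independent continuations of one history. The Hessian of the potential, evaluated at their difference, has a positive drift, so the two cannot both remain.

Regularity cannot be dropped. Let three players choose $a_i=\pm1$ and share the payoff $a_1a_2a_3$. For every odd $s$, the uniform profile is a rest point at which $DF=0$. By Lemma 5 below, the process can converge to it with positive probability.

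## 6. RATE OF CONVERGENCE

We can now settle the conjecture for almost every game. Let $B$ be the covariance matrix of a pure profile drawn from the rest point under consideration, in the coordinates $(y,z)$.

**THEOREM 4.** *Let the game and the fixed noise level be as in Theorem 1 or Theorem 2. Let $x^*$ be stable, and condition on the event $X^t\to x^\sigma$, assumed to have positive probability.*

*Case 1. If $x^*$ is pure, then $x^\sigma=x^*$, and almost surely $x^*$ is played in all but finitely many periods. Thus $t(X^t-x^*)$ is eventually constant.*

*Case 2. If $x^*$ is mixed, then $\sqrt t\,(X^t-x^\sigma)$ converges in distribution to a normal vector with mean zero and covariance $K\ne0$, where*

$$(J+\tfrac12I)K+K(J+\tfrac12I)^T=-B.\tag{7}$$

*Suppose in addition that agents make mistakes with probability $\varepsilon>0$, sufficiently small given the game and $\sigma$. Then there is one possible limit near each stable $x^\sigma$, and there are no others. At each of them, whether $x^*$ is pure or mixed, the conclusion of case 2 holds with $K$ positive definite.*

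One might expect regularity to be enough for these rates, as it is in 2 × 2 games. It is not. The variance of a sample depends on the state, which adds a term of order one to $DF$. This is small beside $M/\sigma$, but it is as large as the damping term $-I$. In almost every game it leaves the real parts of the eigenvalues at a stable equilibrium essentially unchanged. In the next theorem it does not.

**THEOREM 5.** *For every $\rho\in(0,1/2)$ there is a six-player game, with two strategies per player and pairwise zero-sum payoffs, that has a unique equilibrium, regular and completely mixed, and the following property. For all large fixed $s$, fictitious play with sampling converges to $x^\sigma$ with positive probability from every rich initial state. Almost surely on this event,*

$$\limsup_{t\to\infty}\frac{\log|X^t-x^\sigma|}{\log t}=-\rho_s,\qquad\text{where }\rho_s\to\rho\text{ as }s\to\infty.$$

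*Proof.* Take three row players and three column players, indexed modulo 3, with strategies 0 and 1. Let $p_i$ and $q_j$ be their probabilities of strategy 1, and fix $m\in(0,1/2)$. Row $i$ and column $j$ receive, respectively,

$$(p_i-m)(q_i+2q_{i+1}-3m)\qquad\text{and}\qquad-(q_j-m)(p_j+2p_{j-1}-3m).$$

The equilibria are the saddle points of the total payoff to the rows. This is a bilinear form in $p-m$ and $q-m$ whose matrix has eigenvalues $3$ and $\pm i\sqrt3$. Hence $p_i=q_j=m$ is the only equilibrium, and it is regular. The rest point is unique by Lemma 2, so it is invariant under rotation of the indices. Write it as $p_i=p$, $q_j=q$, where $p,q\to m$ as $s\to\infty$.

A row player chooses 1 when $N+2N'>k=\lfloor3ms\rfloor$, where $N$ and $N'$ are independent binomial $(s,q)$ variables. This has probability $p$. Hence the standardized threshold tends to the number $\tau>0$ that a standard normal variable exceeds with probability $m$.

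Let $\pi$ be the law of $N+2N'$ when each sample has size $s-1$. The derivatives of the choice probability of row $i$ with respect to $q_i$ and $q_{i+1}$ are

$$g_1=s[(1-q)\pi_k+q\pi_{k-2}],\qquad g_2=s[(1-q)(\pi_k+\pi_{k-1})+q(\pi_{k-1}+\pi_{k-2})].$$

Let $\varphi$ be the standard normal density and $v=5sm(1-m)$. Then

$$\sqrt v\,\pi_k\to\varphi(\tau),\qquad v(\pi_{k-1}-\pi_k)\to\tau\varphi(\tau),\qquad v(\pi_{k-2}-\pi_{k-1})\to\tau\varphi(\tau).$$

These limits follow from Fourier inversion and dominated convergence, since the characteristic function of $\pi$ is bounded by $e^{-cs\vartheta^2}$ for $|\vartheta|$ up to half its period. Consequently $g_1$ is of order $\sqrt s$, and

$$g_2-2g_1=s[(1-q)(\pi_{k-1}-\pi_k)-q(\pi_{k-2}-\pi_{k-1})]\to\kappa=\frac{(1-2m)\,\tau\varphi(\tau)}{5m(1-m)}.$$

A column player chooses 1 when the weighted count is *below* $3ms$, so her standardized threshold tends to $-\tau$. Her derivatives are $-g_1'$ and $-g_2'$, with $g_1'/g_1\to1$ and $g_2'-2g_1'\to-\kappa$.

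Both nonzero blocks of $DF$ are circulant. The constant mode contributes two imaginary eigenvalues. Let $\omega$ be the cube root of unity with $1+2\omega=i\sqrt3$. The other modes contribute $\pm\sqrt{\mu\mu'}$ and their conjugates, where

$$\mu=g_1+g_2\omega=i\sqrt3\,g_1+\kappa\omega+o(1),\qquad \mu'=-g_1'-g_2'\bar\omega=i\sqrt3\,g_1'+\kappa\bar\omega+o(1).$$

Both numbers have real parts tending to $-\kappa/2$. Their imaginary parts tend to infinity, with ratio tending to 1. Hence $|\operatorname{Re}\sqrt{\mu\mu'}|\to\kappa/2$. The largest real part of an eigenvalue of $J$ is therefore $-\rho_s$, with $\rho_s\to1-\kappa/2$.

Now $\kappa$ is continuous in $m$ and tends to 0 as $m\to1/2$. Since $\varphi(\tau)\ge\tau m$, it tends to infinity as $m\to0$. Choose $m$ so that $\kappa=2(1-\rho)$. The rest point is interior, so every eigenvector is excited. Parts (i) and (iii) of Lemma 5 give the exponent. Positive probability from a rich state follows as in the proof of Theorem 1. ∎

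The bounds $s_0$ in this paper depend on the game, and we have not estimated them. We also leave open when convergence to a stable mixed equilibrium with a large support has probability one.

## APPENDIX

We write $E_t$ for expectation given the past, and $\Delta$ for the change from $t$ to $t+1$. The first lemma replaces the nonconvergence theorems of Pemantle (1990) and Brandière and Duflo (1996). Unlike those results, it needs no fixed rest point.

**LEMMA 4.** *Let $\mathcal E$ be an event that depends only on the tail of the path, and suppose that on $\mathcal E$ we have $X^t\in U_t$ for all large $t$. Suppose that for every large $T$, and two independent continuations of any state in $U_T$, there is an adapted process $N_t$ with $N_T=0$ and the following properties, with constants independent of $T$ and the state.*

(a) *As long as both continuations have stayed in the sets $U_t$,*

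$$|\Delta N|\le C,\qquad E_t(\Delta N)^2\le CE_t\Delta N,\qquad E_t\Delta N\ge\delta_t,$$

*where the $\delta_t\ge0$ are deterministic and $\sum_{t\ge T}\delta_t\ge c$.*

(b) *If both stay forever and both belong to $\mathcal E$, then $N_t\to0$.*

*Then $P(\mathcal E)=0$.*

*Proof.* For a small fixed $b>0$, (a) gives

$$E_te^{-b\Delta N}\le1-bE_t\Delta N+b^2E_t(\Delta N)^2\le e^{-b\delta_t/2}.$$

Hence $\exp(-bN_t+\frac b2\sum_{T\le\tau<t}\delta_\tau)$, stopped when either continuation leaves, is a supermartingale. Let $\mathcal E_T$ be the event that $\mathcal E$ occurs and $X^t\in U_t$ for all $t\ge T$. By (b), Fatou's lemma and independence,

$$P(\mathcal E_T\mid X^T)^2\le e^{-bc/2}<1.$$

For $T\ge T'$ we have $\mathcal E_{T'}\subset\mathcal E_T$. So the conditional probability of $\mathcal E_{T'}$, given the history up to $T$, stays bounded away from 1. By Lévy's zero–one law it converges to the indicator of $\mathcal E_{T'}$. Thus $P(\mathcal E_{T'})=0$ for every $T'$. ∎

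The next lemma applies to each of our models with a fixed noise level. In all of them $F$ is smooth, and $F^t-F$ is $O(1/t)$ together with its first derivatives. Parts (i) and (ii) are standard facts of stochastic approximation; we include proofs because $B$ may be singular.

**LEMMA 5.** *Let $\bar x$ be a rest point, let $\xi_t=X^t-\bar x$, and let $\mathcal E$ be the event $\xi_t\to0$.*

(i) *Suppose all eigenvalues of $J$ have real part less than $-\rho$, where $0<\rho<1/2$. Then $\mathcal E$ has positive probability from every sufficiently late state sufficiently near $\bar x$. Almost surely on $\mathcal E$, $\xi_t=O(t^{-\rho})$.*

(ii) *Suppose all real parts are less than $-1/2$. Given $\mathcal E$, the vector $\sqrt t\,\xi_t$ is asymptotically normal with mean zero and covariance $K$ solving (7).*

(iii) *Suppose $J$ has an excited left eigenvector whose eigenvalue has real part greater than $\lambda>-1/2$. Then the event that $\xi_t\to0$ and $\xi_t=o(t^\lambda)$ has probability zero.*

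*Proof.* (i) Lyapunov's equation gives a positive definite quadratic form $Q$ with $2Q(v,Jv)\le-2\rho Q(v)-c|v|^2$. In a small neighborhood $U$ of $\bar x$, and for large $t$,

$$E_tQ(\xi_{t+1})\le(1-2\rho/t)Q(\xi_t)+C/t^2.$$

So $t^{2\rho}Q(\xi_t)+C't^{2\rho-1}$ is a nonnegative supermartingale until the process leaves $U$. It is almost surely bounded, which gives the rate. Starting at date $T$, the probability of leaving $U$ is at most $C(Q(\xi_T)+1/T)$, which is less than 1 for late states near $\bar x$.

(ii) Put $\epsilon_{t+1}=e^{t+1}-F^t(X^t)$. By (i) with $\rho=0.4$, on $\mathcal E$ we have

$$\xi_{t+1}=\xi_t+\frac{J\xi_t+\epsilon_{t+1}+O(t^{-0.8})}{t+1}.$$

The products $\Pi_{\tau,t}=\prod_{\tau<k\le t}(I+J/k)$ have norm $O((\tau/t)^{\gamma})$ for some $\gamma>1/2$. Hence

$$\sqrt t\,\xi_t=\sqrt t\sum_{\tau\le t}\Pi_{\tau,t}\,\epsilon_\tau/\tau+o(1)\quad\text{on }\mathcal E.$$

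Whenever $|\xi_{\tau-1}|>\tau^{-0.3}$, replace $\epsilon_\tau$ by an independent bounded variable with mean zero and covariance $B$. On $\mathcal E$ this alters only finitely many terms. The modified sum is a martingale array with uniformly small increments, and its conditional covariance converges to

$$K=\int_0^\infty e^{(J+I/2)u}Be^{(J+I/2)^Tu}\,du,$$

which solves (7). The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives stable convergence to the normal law with this constant covariance. The convergence therefore also holds conditionally on $\mathcal E$.

(iii) Increasing $\lambda$ slightly, assume that no eigenvalue has real part $\lambda$. Split the space into the invariant subspaces with real parts above and below $\lambda$. Lyapunov's equation gives positive definite forms $Q_+$ and $Q_-$ on them such that, for every $\eta>0$, the form $Q=Q_+-\eta Q_-$ satisfies

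$$2Q(v,Jv)\ge2\lambda Q(v)+c|v|^2.$$

The excited eigenvector vanishes on the second subspace, so the noise has a nonzero component in the first. Fix $\eta$ so small that $Q$ has positive expectation under the covariance $B$.

Let $D_t$ be the difference of two independent continuations from date $T$. While both are in a small neighborhood $U$ of $\bar x$,

$$E_t\Delta Q(D)\ge\frac{2\lambda Q(D_t)+c|D_t|^2}{t+1}+\frac c{t^2}.$$

Put $\omega_t=T^{1+2\lambda}t^{-2\lambda}$ and $N_t=\omega_tQ(D_t)$. Then

$$E_t\Delta N\ge c\,\omega_t\Big(\frac{|D_t|^2}{t}+\frac1{t^2}\Big),\qquad |\Delta N|\le C\omega_t\Big(\frac{|D_t|}{t}+\frac1{t^2}\Big).$$

Since $\omega_t\le t$ and $\sum_{t\ge T}\omega_t/t^2\ge c$, condition (a) of Lemma 4 holds. If $D_t=o(t^\lambda)$, then $N_t\to0$, which is (b). ∎

**LEMMA 6.** *Let $x^*$ be a strict equilibrium. There are $r>0$ and $s_0$, valid also for nearby games, with the following property under sampling with $s_t\ge s_0$. Almost surely, if $X^t$ eventually stays within $r$ of $x^*$, then $x^*$ is played in all but finitely many periods.*

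*Proof.* Let $k_t$ count the past actions that differ from $x^*$. There is a $\delta>0$ such that an agent deviates only if one of her samples contains at least $l=\lceil\delta s_t\rceil$ such actions. Take $s_0$ so large that $l\ge2$. For small $r$, a given sample does so with probability at most

$$\binom{s_t}{l}(k_t/t)^l\le\Big(\frac{3k_t}{\delta t}\Big)^l\le C(k_t/t)^2.$$

Reducing $r$ if necessary, we get $E_t\Delta k\le k_t/(4t)$ within $r$ of $x^*$. By the supermartingale convergence theorem, $k_t=O(t^{1/4})$ on the event in question. The conditional probabilities of deviation are then summable, and the conditional Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorems 1, 2, and 4.* The series $\sum_t(e^{t+1}-F^t(X^t))/(t+1)$ converges almost surely. By (1), any limit of $X^t$ is therefore a rest point. Lemma 2 now gives statement (i).

By Lemmas 2 and 3, at an equilibrium that is not stable, $J$ has an excited eigenvector whose eigenvalue has positive real part. Lemma 5(iii), with a small $\lambda>0$, gives (ii).

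At a stable equilibrium all real parts are $-1+O(\sigma)$, so Lemma 5(i) gives convergence with positive probability from some states. Under sampling from a rich state, every sample remains feasible forever. Every strategy in the support of $x^\sigma=F(x^\sigma)$ then has positive probability in every period. So any neighborhood of $x^\sigma$ is reached at arbitrarily late dates with positive probability, which gives (iii).

If $x^*$ is pure, then $F(x^*)=x^*$ in both models. Case 1 of Theorem 4 follows from Lemma 6 under sampling. Under bounded shocks it is immediate, since nobody deviates near $x^*$. Case 2 follows from Lemma 5(ii), with $K\ne0$ because $B\ne0$.

Finally, add mistakes with small probability $\varepsilon$. Each $J$ is nonsingular, so the new map has at most one rest point near each $x^\sigma$ and none elsewhere. Near a stable $x^\sigma$ it has exactly one: the intersection of $\mathcal X$ with a small ellipsoid from the proof of Lemma 5(i) is compact, convex, and forward invariant under the new expected motion. The Jacobians change little. The new rest points are interior, so $B$ is positive definite and all eigenvectors are excited. Every strategy now has positive probability in every period. Lemma 5 gives the remaining claims. ∎

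*Proof of Theorem 3.* Rescaling a player's payoffs, or adding terms that do not depend on her action, does not affect her choices. We may thus assume that all payoff functions of $G$ equal $\Phi$, and that those of the game being played are within $\eta$ of $\Phi$. Each equilibrium of $G$ continues to a nearby equilibrium with the same supports.

Put $\sigma_t=\psi(t)^{-1/2}$ and $w_t=t\sigma_t$. Lemma 1 holds with $\sigma=\sigma_t$, since $\sigma_t\sqrt{s_t}\to1$ uniformly as $s_0\to\infty$. For large $t$, admissibility gives

$$w_t\ge\sqrt t,\qquad 0\le\Delta w\le\sigma_t,\qquad 0\le\Delta(1/\sigma)\le\frac1{2w_t}.\tag{a1}$$

We choose first a small radius $r$, then a small $\eta$, and then a large $s_0$.

*Step 1. Almost surely, $X^t$ eventually stays within $r$ of one equilibrium of $G$.*

Let $g(x)=\sum_i[\max_a\Phi(a,x_{-i})-\Phi(x)]$. This function is continuous and vanishes only at equilibria. By Lemma 1(i),

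$$E_t\Delta\Phi(X)\ge\frac{g(X^t)-C(\sigma_t+\eta)}{t+1}-\frac C{t^2}.$$

The martingale part of $\Phi(X^t)$ converges almost surely. Its contribution over any late interval of time is therefore negligible.

Take $r$ so small that the $2r$-balls around the equilibria are disjoint. To pass from distance $r/2$ to distance $r$ from an equilibrium, the process needs a stretch of time over which $\sum1/(t+1)\ge cr$. Over this stretch $\sum g(X^t)/(t+1)\ge2\delta$, for some $\delta>0$ depending on $r$.

Choose $r'<r/2$ so that $\Phi$ varies by less than $\delta/4$ on each $r'$-ball. Then choose $\eta$ and $s_0$ so that $C(\sigma_t+\eta)\le g/2$ outside these balls. Since $\Phi$ is bounded, the process returns to the $r'$-balls infinitely often. A late excursion from one of them that reaches distance $r$ raises $\Phi$ by at least $\delta-o(1)$. It therefore ends near an equilibrium with strictly higher potential. This can happen only finitely often.

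*Step 2. There is an $R$, depending only on $G$, such that almost surely a path that stays within $r$ of a mixed equilibrium eventually lies in*

$$U_t=\{|y|_\infty\le R\sigma_t,\ |z|_\infty\le\eta\sigma_t\}.$$

Here $y$ is measured from the equilibrium of the game being played.

By Lemma 1(i), a strategy outside the supports is played at a late date $\tau\le t$ with probability at most $C\sigma_\tau^3\le Cs_0^{-1}\sigma_t\sqrt{t/\tau}$. By the conditional Borel–Cantelli lemma, the number of such plays up to $t$ is at most twice the sum of these probabilities, plus a finite random constant. Hence $|z_t|\le Cs_0^{-1}\sigma_t+O(1/t)$, which gives the bound on $z$.

Let $H$ be the matrix of $G$ at this equilibrium. It is a Hessian of $\Phi$, hence symmetric. Put $Q(v)=\frac12v\cdot Hv$ and $v_t=y_t/\sigma_t$. By (1) and (a1),

$$\Delta v=\frac{e_y^{t+1}+O(r)}{w_{t+1}}.\tag{a2}$$

Up to $O(\sigma_t^3)$, player $i$'s part of $h\cdot F^t_y$ is her expected payoff minus the payoff of her equilibrium mixture. That mixture gives positive weight to all of $S_i$. Lemma 1(i) therefore yields $h\cdot F_y^t\ge c|h|-C\sigma_t$. Since $h=Hy+O((r+\eta)|y|+|z|)$, we obtain

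$$Hv_t\cdot F^t_y(X^t)\ge c|v_t|-C.\tag{a3}$$

Divide time into blocks over each of which $\sum1/w_{t+1}$ lies between 1 and 2. Within a block, $v$ changes by at most $C$. Since $w_t\ge\sqrt t$, Azuma's inequality and the Borel–Cantelli lemma show that the block sums of $(e_y^{t+1}-F^t_y(X^t))/w_{t+1}$ tend to zero almost surely. Let $v^{(k)}$ be the value of $v$ at the start of block $k$. For small $r$ and all large $k$, (a2) and (a3) give

$$Q(v^{(k+1)})-Q(v^{(k)})\ge c|v^{(k)}|-C,\tag{a4}$$

with constants depending only on $G$.

Choose $R_1$ so that the right side of (a4) is at least $\max\{1,c'|Q(v^{(k)})|^{1/2}\}$ whenever $|Q(v^{(k)})|\ge R_1$. Suppose $Q(v^{(k)})\ge R_1$ for some late $k$. Then $Q$ grows quadratically from there on, so $|v^{(k)}|\ge c''k$ for large $k$, where $c''$ depends only on $G$. Since $w_t$ is nondecreasing, the date $t$ at which block $k$ starts satisfies $k\ge t/(3w_t)=1/(3\sigma_t)$ for large $k$. Hence $|y_t|\ge c''/3$, which is impossible if $r$ is small.

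So $Q(v^{(k)})<R_1$ for all large $k$. By (a4), $Q$ rises by at least 1 when it is below $-R_1$, and it never falls by more than $C$. Thus eventually $Q(v^{(k)})\ge-R_1-C$. A last application of (a4) gives $c|v^{(k)}|\le2R_1+2C$. This proves the bound on $y$.

*Step 3. The event that $X^t\in U_t$ for all large $t$ has probability zero.*

Take two independent continuations from a late date $T$, and put

$$\alpha_t=t(y_t-y_t'),\qquad\beta_t=t(z_t-z'_t),\qquad m_t=|\alpha_t|^2+|\beta_t|^2.$$

These are differences of counts, so their increments are bounded. Suppose both continuations are in $U_t$, and drop the subscript $t$.

By (3), $D\Gamma^\theta$ is positive definite, uniformly on compact sets and for $\theta\le1/2$. Hence (5) gives

$$H\alpha\cdot E_t\Delta\alpha\ge\frac{c|\alpha|^2-C|\beta|^2}{w},\qquad|E_t\Delta\alpha|\le\frac{C\sqrt m}{w}.$$

The diagonal blocks of $H$ vanish, and different populations choose independently. Therefore $E_tQ(\Delta\alpha)=Q(E_t\Delta\alpha)=O(m/w^2)$, and for large $t$,

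$$E_t\Delta Q(\alpha)\ge\frac{c|\alpha|^2-C|\beta|^2}{w}.\tag{a5}$$

By (4), every strategy in the supports is chosen with probability bounded away from zero. Together with Lemma 1(i), this gives

$$E_t\Delta|\alpha|^2\ge c-\frac{Cm}{w},\qquad E_t\Delta|\beta|^2\le C\sigma^3\Big(1+\frac mt\Big).\tag{a6}$$

For positive constants $k_1$ and $k_2$ define

$$\Psi_t=Q(\alpha_t)+k_1|\alpha_t|^2-\frac{k_2}{\sigma_t}|\beta_t|^2,\qquad N_t=\frac{T^2}{t^3}\Psi_t.$$

Then $N_T=0$ and $\Delta N=T^2(t+1)^{-3}\Xi$, where $\Xi=\Delta\Psi-[(1+1/t)^3-1]\Psi_t$. The second term of $\Xi$ contributes at least $3k_2|\beta|^2/w-C\sigma|\alpha|^2/w$. By (a1), the change in $1/\sigma_t$ costs at most $k_2|\beta|^2/(2w)$. Adding (a5) and (a6), we find

$$E_t\Xi\ge\frac{|\alpha|^2}{w}\big(c-Ck_1-C\sigma-Ck_2\sigma^3\big)+\frac{|\beta|^2}{w}\big(\tfrac52k_2-C-Ck_1-Ck_2\sigma^3\big)+ck_1-Ck_2\sigma^2.$$

Choose $k_1$ small, then $k_2$ large, then $s_0$ large. We obtain

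$$E_t\Xi\ge c\,(1+m/w).\tag{a7}$$

In $U_t$ we have $\sqrt m\le Cw$. Let $I$ indicate that some strategy outside the supports is played in either continuation in this period. Then $E_tI\le C\sigma^3$, and

$$|\Xi|\le C(1+\sqrt m)(1+I/\sigma).$$

Consequently $|\Xi|\le Ct$ and $E_t\Xi^2\le C(1+m)$. With (a7) and $T^2w/t^3\le1$, these bounds give condition (a) of Lemma 4, with $\delta_t=cT^2/t^3$. If both continuations stay in the sets $U_t$, then $|\Psi_t|\le Ct^2$, so $N_t\to0$. This is condition (b), and Step 3 follows.

By Steps 1–3, the process almost surely stays, from some date on, within $r$ of a pure equilibrium. That equilibrium is strict, and Lemma 6 completes the proof. ∎
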